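# How Many Edges Can Outliers Corrupt? Robust Gaussian Graphical Modeling without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fraction $\varepsilon$ of outliers can hide any edge of a Gaussian graphical model whose partial correlation is much smaller than $\varepsilon$. We determine how many edges they can corrupt at once. For models on $p$ variables with degree at most $d$ and edge strengths at least $\kappa$, the answer is of order $d^2\kappa^{-2}\log\frac1{1-\varepsilon^2}$, independently of $p$. This error is attained from a number of samples logarithmic in $p$, with no assumption on the spectrum of the model or on the outliers. The result covers every $\varepsilon<1$, with a short list of graphs when $\varepsilon$ approaches or exceeds one half. We also give trimming algorithms that run in polynomial time for fixed $d$. They attain the optimal error up to a factor $O(\log(2/\varepsilon))$ whenever $\varepsilon$ is bounded away from one. The guarantees extend to elliptical distributions with arbitrarily heavy tails.

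## 1 Introduction

A Gaussian graphical model (GGM) represents a network by the nonzero entries of a precision matrix. On clean data, a graph of degree $d$ whose edges have partial correlations at least $\kappa$ in magnitude can be recovered from $O(d\kappa^{-2}\log p)$ samples in time $p^{O(d)}$ [2]. No eigenvalue or incoherence condition is needed, so the variables may be almost collinear.

Much less is known for contaminated data. Yang and Lozano [1] introduced the Trimmed Graphical Lasso, which fits the model while discarding whole observations. They bound its Frobenius error for $O(\sqrt n)$ outliers of controlled spectral norm. Later methods allow arbitrary outliers, through robust covariance entries [3, 4] or robust sparse estimation and regression [5, 6, 7, 14]. Their guarantees need a small outlier fraction and depend on eigenvalue or norm bounds. Affine equivariant covariance estimators avoid such bounds [8], even for a majority of outliers [9], but need polynomially many samples in $p$. The same sample requirement appears for Ising models in [10].

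Exact recovery is impossible once $\varepsilon\gg\kappa$; see [11] for the Ising analogue. For example, let the graph be an unknown subset of a perfect matching. Outliers can make the marginal law of every matched pair the same whether or not its edge is present. A rule that decides each pair from its own two columns then makes order $p$ mistakes. However, the outliers must use the same rows to hide all these edges, and this can be detected by comparing different parts of the graph. We show that trimming rows, as proposed in [1], can therefore confine the damage to a number of edges independent of $p$.

- We find the minimax number of wrong edges over all GGMs of degree $d$, up to absolute constants, for every contamination level (Theorems 1 and 2).
- We give two convex trimming procedures that nearly attain it in time $(np)^{O(d)}$, the same form of running time as on clean data (Theorem 3).
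- Our estimators use only signs of linear forms, so they need no scale information and no moments.

We build on several known ideas. Our sign tests are those of regression depth [13], which Gao [14] applied to sparse regression and GGMs. Theorem 1 uses a minimum distance estimator in the style of [17]. The second-moment argument for Algorithm 1 descends from [8, 5]. List decoding with one parameter per observation appears in [12], and semidefinite relaxations rounded by votes appear in [15, 16]. What makes these tools work here is that correct residual signs at different nodes are nearly orthogonal, however badly conditioned the model is.

## 2 Problem Setup and Trimmed Sign Estimators

**Notation.** $C$ and $c$ denote positive absolute constants that may change from line to line, and $n,p\ge2$. Put $\operatorname{sgn}(y)=1$ for $y\ge0$ and $-1$ otherwise. Put $\operatorname{gm}(x,y)=\operatorname{sgn}(x)\sqrt{xy}$ if $xy>0$ and $0$ otherwise. This number lies between $x$ and $y$, and $\operatorname{gm}(\lambda x,y/\lambda)=\operatorname{gm}(x,y)$ for $\lambda>0$. For a large absolute constant $C_0$, let
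$$\gamma=C_0\sqrt{d\log(np)/n}.$$

**Setup.** Let $Z\sim N(0,\Theta^{-1})$ with $\Theta\in\mathbb R^{p\times p}$ positive definite. The neighborhood of node $i$ is $N(i)=\{j\ne i:\Theta_{ij}\ne0\}$, and the partial correlations are $\omega_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. We make two assumptions, with $d\ge1$ and $0<\varepsilon<1$ known.

**(C-1)** $|N(i)|\le d$ for every $i$.

**(C-2)** An adversary inspects independent copies $Z^1,\dots,Z^n$ of $Z$ and replaces at most $\varepsilon n$ of them by arbitrary vectors. We observe the resulting rows $X^1,\dots,X^n$.

Let $G$ be the set of untouched rows and $\alpha=1-\varepsilon$. For $0<\delta\le1$ our loss is
$$\operatorname{err}_\delta(\hat\omega,\omega)=\#\{i<j:|\hat\omega_{ij}-\omega_{ij}|>\delta\}.$$

Write $Z_i=\langle\beta_i^*,Z\rangle+e_i$, where $\beta^*_{ii}=0$ and $\beta^*_{ij}=-\Theta_{ij}/\Theta_{ii}$. The residual $e_i$ is independent of the other coordinates $Z_{-i}$ and has variance $\sigma_i^2=1/\Theta_{ii}$. Thus
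$$\omega_{ij}=\beta^*_{ij}\sigma_j/\sigma_i=\operatorname{gm}(\beta^*_{ij},\beta^*_{ji}).$$

A *candidate* at node $i$ is a $d$-sparse vector $\beta$ whose $i$th entry is zero. A *direction* is a $2d$-sparse vector $v$ whose $i$th entry is zero. Together they define a *test*
$$f_{i,\beta,v}(x)=s_{i,\beta}(x)\operatorname{sgn}\langle v,x\rangle,\qquad s_{i,\beta}(x)=\operatorname{sgn}(\langle\beta,x\rangle-x_i).$$
Two candidates at $i$ have the same *type* if they have the same support and their functions $s_{i,\beta}$ agree on all observed rows. Types of directions are defined likewise, using $\operatorname{sgn}\langle v,\cdot\rangle$. There are $(np)^{O(d)}$ types, and we fix an arbitrary representative of each.

### 2.1 Trimming a small fraction of outliers

For row weights $w$, define the misfit of a candidate by
$$D_i(\beta;w)=\max_v\frac1n\sum_tw_tf_{i,\beta,v}(X^t).$$
It depends only on the type of $\beta$. Tests at nodes $i\ne j$ are *separated* if neither node belongs to the supports defining the other's test. For a nonnegative $p\times p$ matrix $Q$, obtain $\|Q\|_{(m)}$ by adding the $m$ largest entries of each row, and then adding the $m$ largest of these totals. If $m>p$, take all of them.

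**Algorithm 1** (for $\varepsilon\le\varepsilon_0$; the absolute constants $\varepsilon_0,\tau,C_1$ are chosen in Appendix D).

1. Set $A_i=\{\beta:D_i(\beta;\mathbf 1)\le2\varepsilon+\gamma\}$ and $r=8\varepsilon+4\gamma$.
2. While $r>\delta$, do the following. Let $m=m(r)=\lceil C_1d\varepsilon^2\log(1/\varepsilon)/r^2\rceil$. Let $f$ be the vector of representative tests, over all nodes $i$, with $\beta\in A_i$. Find $w\in[0,1]^n$, a matrix $K$ with unit diagonal, and $Q\ge0$ entrywise such that
$$\begin{gathered}\mathbf 1^\top w\ge(1-\varepsilon)n,\qquad \frac1n\sum_tw_tf(X^t)f(X^t)^\top\preceq K,\qquad\|Q\|_{(m)}\le\frac{\tau m^2r^2}{\varepsilon},\\ |K_{uu'}|\le Q_{ij}\quad\text{for all separated tests $u$ at $i$ and $u'$ at $j$.}\end{gathered}\tag{1}$$
If there is no solution, take $w=\mathbf 1$. Remove from each $A_i$ all $\beta$ with $D_i(\beta;w)>r/8$, and halve $r$.
3. Pick $\hat\beta_i\in A_i$, or $0$ if $A_i$ is empty. Output $\hat\omega_{ij}=\operatorname{gm}(\hat\beta_{ij},\hat\beta_{ji})$.

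### 2.2 Trimming an arbitrary fraction of outliers

With many outliers there is no reliable initial fit, so we let each row choose its own candidates. Index the representative candidates at node $i$ by $a,b$, and write $f_{iab}=f_{i,\beta_a,\beta_a-\beta_b}$. Let $\mathcal K$ be the convex set of symmetric matrices $K$ for which some nonnegative array $Q$ satisfies
$$|K_{ia,jb}|\le\gamma+Q_{ia,j},\qquad\sum_jQ_{ia,j}\le12d\qquad\text{for all indices}.$$
Set $\zeta=\alpha/20$, $\eta=\zeta^3/31$ and $B=100d^2/(\eta^{11}\delta^2)$.

The variables are a matrix $K$ and vectors $V_0,V_{ia},W_t$. They define
$$w_t=\langle W_t,V_0\rangle,\qquad z_{tia}=\langle W_t,V_{ia}\rangle,\qquad (g_t)_{ib}=\sum_az_{tia}f_{iab}(X^t).$$
Here $w_t$ is the weight of row $t$, and $z_{tia}$ is the part of it assigned to candidate $a$ at node $i$. The program is
$$\begin{aligned}\text{maximize }&\sum_t\min(w_t,\eta)\\ \text{subject to }&\|V_0\|=1,\quad\|W_t\|\le1,\quad\sum_aV_{ia}=V_0,\quad\langle V_{ia},V_{jb}\rangle\ge0,\\ &0\le z_{tia}\le\langle V_0,V_{ia}\rangle,\qquad\frac1n\sum_tg_tg_t^\top\preceq K\in\mathcal K.\end{aligned}\tag{2}$$

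**Algorithm 2** (for $\varepsilon>\varepsilon_0$).

1. Solve (2). Let $\hat\beta_{ti}$ be a coordinatewise median of the candidates at $i$ under the weights $z_{tia}$, or $0$ if $w_t=0$. The *vote* of row $t$ on the pair $\{i,j\}$ is $\operatorname{gm}(\hat\beta_{tij},\hat\beta_{tji})$.
2. Start with one cell containing all rows. A cell is *large* if it has at least $(\alpha-\zeta)n$ rows. In a large cell, let $\mathrm{lo}_{ij}$ and $\mathrm{hi}_{ij}$ be the $\lceil\zeta n\rceil$th smallest and largest votes. The pair is *contested* if $\mathrm{hi}_{ij}-\mathrm{lo}_{ij}>\delta/2$.
3. While some large cell has at least $B/\eta$ contested pairs, choose one of them uniformly. Split the cell by comparing the votes on that pair with a uniform threshold in $(\mathrm{lo}_{ij},\mathrm{hi}_{ij})$.
4. Output the matrix $(\mathrm{lo}_{ij})$ of each large cell.

**Optimization.** To list the types, fix a support and the signs of the coefficients, add the rows one at a time, and discard infeasible sign patterns by linear programming. Programs (1) and (2) are semidefinite programs of size $(np)^{O(d)}$, the second in the Gram matrix of its vectors. We analyze exact solutions. The ellipsoid method gives exponentially small violations in polynomial time, which affect only the constants.

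## 3 Statistical Guarantees

Let $L(\varepsilon)=\log\frac1{1-\varepsilon^2}$. This is of order $\varepsilon^2$ for small $\varepsilon$, and of order $\log(1/\alpha)$ for small $\alpha$. We first set computation aside. All proofs are in the Appendix.

**Theorem 1.** *Assume (C-1), (C-2) and $n\ge Cd\log(np)/(\alpha^5\delta^2)$. There is an estimator that returns at most $1.1/\alpha$ matrices such that, with probability at least $1-1/(np)$, one of them satisfies*
$$\operatorname{err}_\delta(\hat\omega,\omega)\le8d^2\left\lfloor CL(\varepsilon)/\delta^2\right\rfloor.$$

For $\varepsilon<0.45$ the output is a single matrix. In general $\lfloor1/\alpha\rfloor$ answers are needed, since the data may consist of that many samples from unrelated models. Neither more data nor a longer list improves the order of the error.

**Theorem 2.** *Let $0<\kappa\le1/4$, $k=\lfloor L(\varepsilon)/(6\kappa^2)\rfloor$, $p\ge8\ell dk$ and $n\ge n_0(\varepsilon)$. Consider any procedure that returns at most $\ell$ graphs. There are a model satisfying (C-1), with $|\omega_{ij}|\ge\kappa$ on all edges, and an adversary satisfying (C-2), for which with probability at least $1/2$ every returned graph has at least $d^2k/4$ wrong edges.*

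A wrong edge is one that is missing or spurious. Our third result shows that trimming comes close to this limit in polynomial time for fixed degree.

**Theorem 3.** *Assume (C-1), (C-2) and*
$$n\ge\Big(\frac2\alpha\Big)^C\frac d{\delta^2}\Big(1+\frac{\varepsilon^2}{\delta^2}\Big)\log(np).$$
*In time $(np)^{O(d)}$, Algorithm 1 (if $\varepsilon\le\varepsilon_0$) or Algorithm 2 (otherwise) returns at most $1.1/\alpha$ matrices. With probability at least $0.9$, one of them satisfies*
$$\operatorname{err}_\delta(\hat\omega,\omega)\le\Big(\frac2\alpha\Big)^C\,\frac{d^2\varepsilon^2\log(2/\varepsilon)}{\delta^2},$$
*and its loss is zero if $\varepsilon\le c\delta$.*

Taking $\delta=\kappa/3$ and keeping the pairs with $|\hat\omega_{ij}|>\kappa/2$ gives the following.

**Corollary 1.** *Assume (C-1), (C-2) and $|\omega_{ij}|\ge\kappa$ on all edges. In time $(np)^{O(d)}$, and with probability at least $0.9$:*

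*(a) If $\varepsilon\le c\kappa$ and $n\ge Cd\kappa^{-2}\log(np)$, we recover the graph exactly.*

*(b) If $\varepsilon=0.4$ and $n\ge Cd\kappa^{-4}\log(np)$, we obtain one graph with $O(d^2/\kappa^2)$ wrong edges.*

*(c) If $\varepsilon=0.99$ and $n\ge Cd\kappa^{-4}\log(np)$, we obtain at most $110$ graphs, one of which has $O(d^2/\kappa^2)$ wrong edges.*

By Theorem 2, the contamination threshold in (a) and the errors in (b) and (c) have the optimal order for small $\kappa$. Part (a) tolerates linearly many arbitrary outliers at the clean-data sample size of [2], up to the $n$ inside the logarithm.

**When the good samples have heavy tails.** Multiplying each row by a positive number changes no test value. Every centered elliptical law without an atom at the origin arises by rescaling Gaussian rows in this way. Theorems 1 and 3 therefore hold for all such laws, including the multivariate $t$ and Cauchy, with $\Theta$ the inverse scatter matrix.

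**Limitations.** Compared with Theorem 1, the efficient procedures lose factors $\log(2/\varepsilon)$ and $\alpha^{-O(1)}$ in the error, and need more samples when $\varepsilon\gg\delta$. We do not prove that these losses are necessary, and we have not optimized the powers of $1/\alpha$. The programs are large, and we report no experiments.

# Appendix

## A Useful lemmas

Write $P_nF=\frac1n\sum_tF(Z^t)$ for the average over the clean sample, including the replaced rows. Expectations $\mathbb E F$ are over a fresh copy of $Z$, with the parameters of $F$ held fixed.

**Lemma 1.** *Each of the following holds with probability at least $1-1/(np)$.*

*(a) $|P_nF-\mathbb EF|\le\gamma$ for every $F:\mathbb R^p\to[-4,4]$ determined by the signs of at most $20$ affine forms, each in at most $2d+1$ variables.*

*(b) For a fixed $k$, let $\mathcal A_k$ be the class of events $\{f_1+\dots+f_k\ge\theta\}$ with $f_1,\dots,f_k$ tests. Then $|P_n(A)-\mathbb P(A)|\le\gamma\sqrt k$ for all $A\in\mathcal A_k$.*

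*Proof.* Suppose a class of events cuts out at most $\Pi$ subsets of any $n$ points. The Vapnik–Chervonenkis inequality [18, Theorem 12.5] states that its uniform deviation exceeds $x$ with probability at most $8\Pi e^{-nx^2/32}$. By Sauer's lemma, our affine forms produce at most $p^{2d+1}(n+1)^{2d+2}\le(np)^{8d}$ sign patterns.

For (a), apply the inequality to the events that fix $20$ signs, and expand $F$ over at most $2^{20}$ such events. For (b), use $\Pi\le(k+2)(np)^{16dk}$. ∎

For a candidate $\beta$ at $i$, put $Y_{i,\beta}=\langle\beta-\beta_i^*,Z\rangle/\sigma_i$, and let $H_i(\beta)$ be its standard deviation. Write $s_i^*=s_{i,\beta_i^*}$ and $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function.

**Lemma 2.** *With $Y=Y_{i,\beta}$ and $H=H_i(\beta)$:*

*(a) $|\beta_j\sigma_j/\sigma_i-\omega_{ij}|\le H$ for all $j\ne i$.*

*(b) $\mathbb E[s_{i,\beta}\mid Z_{-i}]=\psi(Y)$, and $\mathbb E[\,|s_{i,\beta}-s_i^*|\mid Z_{-i}]=|\psi(Y)|\le|Y|$.*

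*(c) $\max_v\mathbb Ef_{i,\beta,v}=\mathbb E|\psi(Y)|=\frac2\pi\arctan H\ge\frac12\min(H,1)$.*

*Proof.* Given $Z_{-j}$, the variance of $Y$ is $(\beta_j-\beta^*_{ij})^2\sigma_j^2/\sigma_i^2$, which gives (a). Part (b) follows from $s_{i,\beta}=\operatorname{sgn}(Y-e_i/\sigma_i)$. By (b), the maximum in (c) is attained at $v=\beta-\beta_i^*$ and equals $2\mathbb P(s_{i,\beta}\ne s_i^*)$. These two signs come from Gaussian linear forms at angle $\arctan H$, so they differ with probability $\frac1\pi\arctan H$. ∎

**Lemma 3.** *Let $1/n\le\varepsilon\le1/4$. With probability at least $1-1/(np)$ the following holds. Take any set $I$ of $k\ge1$ nodes, signs $\lambda_i$, and directions $v_i$ such that $I$ is disjoint from $N(i)\cup\operatorname{supp}v_i$ for all $i\in I$. Then $F^\circ=\sum_{i\in I}\lambda_is_i^*\operatorname{sgn}\langle v_i,\cdot\rangle$ satisfies*
$$\frac1n\sum_{t\in J}F^\circ(Z^t)^2\le Ck\varepsilon\log(1/\varepsilon)+Ck^2\gamma^2\qquad\text{whenever }|J|=\lceil2\varepsilon n\rceil.$$

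*Proof.* Fix $I$, $J$, the signs and the supports, and condition on all columns outside $I$. The variables $s_i^*(Z^t)$, for $i\in I$ and $t\le n$, are then independent fair signs. Each vector $(\operatorname{sgn}\langle v_i,Z^t\rangle)_t$ ranges over at most $(n+1)^{2d}$ fixed patterns.

For one choice of patterns, each $F^\circ(Z^t)$ is a sum of $k$ independent fair signs, so $\mathbb E\exp(F^\circ(Z^t)^2/4k)\le\sqrt2$. Hence the sum over $J$ exceeds $4k(|J|+x)$ with probability at most $e^{-x}$. Take $x=C(\varepsilon n\log(1/\varepsilon)+kd\log(np))$ and a union bound over all choices and all $k$. ∎

## B Proof of Theorem 1

Let $\Delta_k$ be the total variation distance between $\mathrm{Bin}(k,\frac12+\frac\delta4)$ and $\mathrm{Bin}(k,\frac12)$. For an absolute constant $c_2>0$,
$$\Delta_k\ge1-2e^{-k\delta^2/32},\qquad\Delta_k\ge c_2\min(1,\delta\sqrt k).\tag{3}$$
The first bound is Hoeffding's inequality. For odd $k$, the derivative of $x\mapsto\mathbb P(\mathrm{Bin}(k,x)>k/2)$ is $k\binom{k-1}{(k-1)/2}(x(1-x))^{(k-1)/2}$. This is at least $c\sqrt k$ when $|x-\frac12|\le1/(4\sqrt k)$, which gives the second bound. It extends to even $k$ because $\Delta_k$ is nondecreasing.

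**Lemma 4.** *Let $P,P'$ satisfy (C-1), with $\operatorname{err}_\delta(\omega',\omega)>8d^2(k-1)$. Then $P(A)-P'(A)\ge\Delta_k$ for some $A\in\mathcal A_k$.*

*Proof.* The pairs with $|\omega'_{ij}-\omega_{ij}|>\delta$ are edges of the union of the two graphs, which has degree at most $2d$. Pick such a pair, and discard all edges touching its endpoints or their neighbors. This discards at most $8d^2$ edges. Repeating, we obtain $k$ disjoint pairs with no edges between different pairs. Conditionally on the variables outside the pairs, the pairs are independent under both laws.

Let $\beta_i^*,\sigma_i$ refer to $P$, and let $\beta_i'$ be the regression vectors of $P'$. For a chosen pair, $\omega'_{ij}$ lies between $\beta'_{ij}\sigma_j/\sigma_i$ and $\beta'_{ji}\sigma_i/\sigma_j$. After swapping $i$ and $j$ if needed, $|\beta'_{ij}-\beta^*_{ij}|\sigma_j/\sigma_i>\delta$. Assign to this pair the test $f_{i,\beta_i',\beta_i'-\beta_i^*}$. It involves no other chosen pair, so the $k$ tests are conditionally independent.

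Under $P'$ each test has conditional mean zero. Under $P$, its mean given $Z_{-i}$ is $|\psi(Y)|$ with $Y=Y_{i,\beta_i'}$. Given the outside variables, $Y$ is Gaussian with standard deviation above $\delta$, because $Z_j$ has conditional variance at least $\sigma_j^2$. So $|Y|$ stochastically dominates $|N(0,\delta^2)|$, and the test has conditional mean at least $\frac2\pi\arctan\delta\ge\delta/2$.

The number of tests equal to $1$ is therefore $\mathrm{Bin}(k,\frac12)$ under $P'$, and dominates $\mathrm{Bin}(k,\frac12+\frac\delta4)$ under $P$. The distance $\Delta_k$ is attained by an upper tail event, which proves the lemma. ∎

Put $k=\lfloor C_2L(\varepsilon)/\delta^2\rfloor+1$ with $C_2$ large. Call a model $P'$ satisfying (C-1) *consistent* if changing at most $\varepsilon n$ observed rows yields a sample whose empirical law is within $\rho$ of $P'$ on all of $\mathcal A_k$. The tolerance $\rho$ is chosen below. Call two models *far* if their loss exceeds $8d^2(k-1)$.

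The estimator returns a maximal family of pairwise far consistent models. If $\gamma\sqrt k\le\rho$, the true model is consistent by Lemma 1(b), so some returned model is not far from it. It remains to choose $\rho$ and bound the size of the family.

Let $G',G''$ be the sets of unchanged rows for two far consistent models. Their modified samples agree on $G'\cap G''$, so Lemma 4 gives
$$|G'\cap G''|/n\le1-\Delta_k+2\rho.\tag{4}$$

*Case $\varepsilon<c_2/4$.* Since $L(\varepsilon)\ge\varepsilon^2$, (3) gives $\Delta_k>4\varepsilon$. Take $\rho=\Delta_k/4$. Then (4) contradicts $|G'\cap G''|\ge(1-2\varepsilon)n$, so the family has at most one member. The inequality $\gamma\sqrt k\le\rho$ follows from (3), $k\le C/\delta^2$ and the sample size.

*Case $\varepsilon\ge c_2/4$.* Now $L(\varepsilon)\ge\max\{c_2^2/16,\log\frac1{2\alpha}\}$, so $\Delta_k\ge1-\alpha^2/100$. Take $\rho=\alpha^2/100$. Since $k\le C/(\alpha\delta^2)$, the sample size again gives $\gamma\sqrt k\le\rho$. Suppose there were $N=\lfloor1.1/\alpha\rfloor+1\le2.1/\alpha$ pairwise far consistent models. By (4), the union of their sets of unchanged rows would have size at least
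$$\Big(N\alpha-0.03\alpha^2\tbinom N2\Big)n>(1.1-0.07)n>n,$$
which is impossible. ∎

## C Proof of Theorem 2

We may assume $k\ge1$. Let $b=\lceil d/2\rceil$. A *block* consists of two groups of $b$ nodes. Its precision matrix has diagonal entries $1$ and entries $1/2$ within each group. Between the groups, the entries are $\kappa$ if the block is *on* and $0$ if it is *off*. The degree is at most $2b-1\le d$.

The on and off matrices have common eigenvectors. Switching a block on changes two eigenvalues from $(1+b)/2$ to $(1+b)/2\pm\kappa b$, and leaves the others equal to $1/2$. The relative changes are $\pm x$, where $x=2\kappa b/(1+b)\le2\kappa\le1/2$. Hence
$$\mathrm{KL}(\text{off}\,\|\,\text{on})=-\tfrac12\log(1-x^2)\le3\kappa^2,$$
although the two graphs differ in $b^2$ edges.

Place $4\ell k$ disjoint blocks on the nodes and leave the other nodes isolated. Let $P_0$ have all blocks off. Let $P_1,\dots,P_{4\ell}$ have disjoint sets of $k$ blocks on. The Bretagnolle–Huber inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ [19, Section 2.4] gives
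$$\mathrm{TV}(P_0,P_a)^2\le1-e^{-L(\varepsilon)/2}=1-\sqrt{1-\varepsilon^2}<\varepsilon^2.$$

Under $P_a$, the adversary couples each row maximally with a draw from $P_0$. It replaces the rows that differ, unless there are more than $\varepsilon n$ of them. For $n\ge n_0(\varepsilon)$ this exception has probability at most $1/4$. So the observed law is within $1/4$ of $P_0^{\otimes n}$ in total variation.

The graphs of $P_1,\dots,P_{4\ell}$ are at mutual distance $2kb^2$, so any graph is at distance less than $kb^2$ from at most one of them. Under $P_0^{\otimes n}$, some $P_a$ is therefore approximated that closely by the list with probability at most $1/4$. On corrupted data from this $P_a$, the probability is at most $1/2$. Finally, $kb^2\ge d^2k/4$. ∎

## D Proof of Theorem 3 for $\varepsilon\le\varepsilon_0$

We choose $\tau$ small, then $C_1$ large, and then $\varepsilon_0$ and $c_1$ small. The sample size ensures $\gamma\le c_1\min(\delta,\delta^2/\varepsilon)$. We work on the event of Lemma 1(a).

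**Initialization.** The observed mean of every test is within $2\varepsilon+\gamma$ of its expectation. By Lemma 2(c), after step 1 every node satisfies
$$\beta_i^*\in A_i\quad\text{and}\quad H_i(\beta)\le r\text{ for all }\beta\in A_i.\tag{5}$$
If (5) holds at nodes $i$ and $j$ with $r\le\delta$, then $|\hat\omega_{ij}-\omega_{ij}|\le\delta$, by Lemma 2(a) and the two properties of $\operatorname{gm}$. So the loss is zero if the loop is never entered, which is the case when $\varepsilon\le\delta/16$.

From now on $\varepsilon>\delta/16\ge\gamma$. Then $r\le12\varepsilon$ in every round and $\varepsilon n\ge1$. We also assume the event of Lemma 3.

A node *fails* in a round if some test with $\beta\in A_i$ has $|\frac1n\sum_tw_tf(X^t)-\mathbb Ef|>r/8$. A node is *live* until its first failure. By Lemma 2(c), a live node that does not fail still satisfies (5) after $r$ is halved.

We show by induction that in each round (1) is feasible and fewer than $m(r)$ live nodes fail. Summing the geometric series then gives $O(d\varepsilon^2\log(1/\varepsilon)/\delta^2)$ failed nodes. Each belongs to at most $2d$ pairs on which $\hat\omega$ or $\omega$ is nonzero, which proves the error bound.

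**Feasibility.** Put $h_i=r$ for a live node, and $h_i=r'$ for a node that first failed at radius $r'$. The sets $A_i$ only shrink, so $H_i\le h_i$ on $A_i$. By induction, any $m$ of the $h_i$ sum to at most
$$mr+\sum_{r'=2r,4r,\dots}m(r')r'\le3mr,$$
where the sum runs over earlier rounds.

Consider separated tests $f,f'$ at nodes $i,j$, with candidates $\beta\in A_i$ and $\beta'\in A_j$. Conditioning on $Z_{-i}$ gives $|\mathbb Eff'|\le h_i\le12\varepsilon$. If $j\notin N(i)$, then $Z_i$ and $Z_j$ are independent given the remaining variables. In that case Lemma 2(b) and Cauchy–Schwarz give
$$|\mathbb Eff'|\le h_ih_j,\qquad\mathbb E\,|s_{i,\beta}-s_i^*|\,|s_{j,\beta'}-s_j^*|\le h_ih_j.\tag{6}$$

Take $w=\mathbf 1_G$, let $K$ be the second-moment matrix of the representative tests under $P_n$, and put $Q_{ij}=h_ih_j+12\varepsilon\mathbf 1\{j\in N(i)\}+\gamma$. These satisfy (1), because
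$$\|Q\|_{(m)}\le9m^2r^2+12\varepsilon dm+\gamma m^2\le\frac{m^2r^2}\varepsilon\Big(9\varepsilon_0+\frac{12}{C_1}+c_1\Big)\le\frac{\tau m^2r^2}\varepsilon.$$

**Few nodes fail.** Let $(w,K,Q)$ be any solution of (1), and suppose a set $M$ of $m$ live nodes fails. For $i\in M$, choose a failing test $f_i=f_{i,\beta_i,v_i}$ and a sign $\lambda_i$ such that
$$\lambda_i\Big(\frac1n\sum_tw_tf_i(X^t)-P_nf_i\Big)\ge r/16.$$
Let $S_i=N(i)\cup\operatorname{supp}\beta_i\cup\operatorname{supp}v_i$, so that $|S_i|\le4d$. Call $I\subseteq M$ *free* if $I\cap S_i=\emptyset$ for all $i\in I$.

Fix a free set $I$ of size $k$. Put $F=\sum_{i\in I}\lambda_if_i$ and $Q(I)=\sum_{i\ne j\in I}Q_{ij}$. Each $f_i$ agrees on the observed rows with a representative test having the same supports. So (1) and (6) give
$$\frac1n\sum_tw_tF(X^t)^2\le k+Q(I),\qquad P_nF^2\ge k-k^2(r^2+\gamma).\tag{7}$$

Let $u_t=1-w_t\mathbf 1\{t\in G\}$ and $R=\frac1n\sum_tu_tF(Z^t)^2$. Note that $0\le u_t\le1$ and $\sum_tu_t\le2\varepsilon n$. With $F^\circ$ as in Lemma 3, (6) and Lemma 2(b) give $P_n(F-F^\circ)^2\le2kr+k^2(r^2+\gamma)$. Lemma 3 and $r\le12\varepsilon$ now yield
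$$R\le Ck\varepsilon\log(1/\varepsilon)+Ck^2(r^2+\gamma).$$

Subtracting the two bounds in (7) gives $\frac1n\sum_{t\notin G}w_tF(X^t)^2\le Q(I)+k^2(r^2+\gamma)+R$. By Cauchy–Schwarz,
$$\begin{aligned}\frac{kr}{16}&\le\frac1n\sum_{t\notin G}w_tF(X^t)-\frac1n\sum_tu_tF(Z^t)\\&\le\sqrt{\varepsilon\big(Q(I)+k^2(r^2+\gamma)+R\big)}+\sqrt{2\varepsilon R}.\end{aligned}$$
Square this and insert the bound on $R$. The term $C\varepsilon k^2(r^2+\gamma)\le C(\varepsilon_0+c_1)k^2r^2$ can be absorbed on the left. Thus, for an absolute constant $C_3$ independent of $\tau$ and $C_1$,
$$k^2r^2\le C_3\big(\varepsilon Q(I)+k\varepsilon^2\log(1/\varepsilon)\big).\tag{8}$$

Now mark each node of $M$ independently with probability $\nu=1/(8d)$. Let $I$ consist of the marked nodes $i$ for which $S_i$ contains no marked node. This set is free, and
$$\nu m/2\le\mathbb Ek\le\nu m,\qquad\mathbb EQ(I)\le\nu^2\|Q\|_{(m)}.$$
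Taking expectations in (8) gives
$$\nu^2m^2r^2/4\le C_3\big(\tau\nu^2m^2r^2+\nu m\varepsilon^2\log(1/\varepsilon)\big).$$
With $\tau=1/(8C_3)$ we obtain $m\le64C_3d\varepsilon^2\log(1/\varepsilon)/r^2$. This contradicts the definition of $m$ when $C_1>64C_3$. ∎

## E Proof of Theorem 3 for $\varepsilon>\varepsilon_0$

The sample size ensures $\gamma\le\eta^{10}\delta^2/72$. We work on the event of Lemma 1(a). At node $i$, let $a_i^*$ index the representative of the type of $\beta_i^*$. This candidate has support $N(i)$, and its residual signs agree with $s_i^*$ on the observed rows. Put $\pi_{ia}=\langle V_0,V_{ia}\rangle$. The constraints in (2) give
$$\sum_a\pi_{ia}=1,\qquad\sum_b\langle V_{ia},V_{jb}\rangle=\pi_{ia},\qquad\sum_az_{tia}=w_t.$$

We use the following observation twice. Suppose each function $\xi_{ia}$ is bounded by $2$, is determined by at most ten signs as in Lemma 1, depends on a set $S_{ia}$ of at most $2d+1$ variables, and has mean zero given $Z_{-i}$. Then
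$$(P_n\,\xi_{ia}\xi_{jb})_{ia,jb}\in\mathcal K.\tag{9}$$
Indeed, $\mathbb E\xi_{ia}\xi_{jb}=0$ when $j\notin S_{ia}$, so we may take $Q_{ia,j}=4\cdot\mathbf 1\{j\in S_{ia}\}$.

**Step 1: almost all good rows receive weight.** The point $V_{ia}=\mathbf 1\{a=a_i^*\}V_0$, $W_t=\mathbf 1\{t\in G\}V_0$ is feasible. To see this, apply (9) to the functions $s_i^*\operatorname{sgn}\langle\beta_{a_i^*}-\beta_b,\cdot\rangle$.

Mix its Gram matrix and its $K$ into the optimal solution with proportion $\eta$. Every good row then contributes $\eta$ to the objective, while the other rows lose at most $\eta^2n$ in total. Optimality gives
$$\sum_{t\in G}\big(\eta-\min(w_t,\eta)\big)\le\eta^2n.$$
So at most $2\eta n$ good rows have $w_t<\eta/2$.

**Step 2: good rows choose accurate candidates at most nodes.** Call $a$ *inaccurate* if $H_i(\beta_a)>\eta\delta$. Call node $i$ *exceptional* if
$$\frac1n\sum_{t\in G}\ \sum_{a\text{ inaccurate}}z_{tia}>3\eta^2.$$
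Let $M$ be the set of exceptional nodes and $m=|M|$. Put $\rho=\eta^3\delta$ and $q=\Phi(\rho)-\frac12\ge\rho/3$. With $Y=Y_{i,\beta_a}$, define $\chi_{ia}=\mathbf 1\{|Y|>\rho\}$ and
$$\xi_{ia}=s_i^*\operatorname{sgn}\langle\beta_a-\beta_{a_i^*},Z\rangle+\chi_{ia}\big(\mathbf 1\{0<\operatorname{sgn}(Y)e_i/\sigma_i\le\rho\}-q\big).$$
These functions satisfy the hypotheses of (9).

On a good row, monotonicity of the sign function gives
$$f_{iaa_i^*}=|s_{i,\beta_a}-s_i^*|+s_i^*\operatorname{sgn}\langle\beta_a-\beta_{a_i^*},Z\rangle.$$
The signs $s_{i,\beta_a}$ and $s_i^*$ differ whenever $\chi_{ia}=1$ and $0<\operatorname{sgn}(Y)e_i/\sigma_i\le\rho$. Hence $f_{iaa_i^*}\ge q\chi_{ia}+\xi_{ia}$ on good rows. Multiplying by $z_{tia}$ and summing gives, for $t\in G$,
$$q\sum_{i\in M}\sum_az_{tia}\chi_{ia}(Z^t)\le\sum_{i\in M}(g_t)_{ia_i^*}-\langle W_t,U_t\rangle,\tag{10}$$
where $U_t=\sum_{i\in M}\sum_a\xi_{ia}(Z^t)V_{ia}$.

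We bound the two terms on the right. The last constraint in (2) gives
$$\frac1n\sum_t\Big(\sum_{i\in M}(g_t)_{ia_i^*}\Big)^2\le\gamma m^2+12dm.$$
By (9) and the nonnegativity of the inner products,
$$\frac1n\sum_t\|U_t\|^2\le\sum_{i,j\in M}\sum_a\pi_{ia}(\gamma+Q_{ia,j})\le\gamma m^2+12dm.$$

For the left side of (10), an inaccurate $a$ has $\mathbb P(\chi_{ia}=0)\le\rho/(\eta\delta)=\eta^2$, and so $P_n(\chi_{ia}=0)\le2\eta^2$. Since $z_{tia}\le\pi_{ia}$, each exceptional node satisfies
$$\frac1n\sum_{t\in G}\sum_az_{tia}\chi_{ia}(Z^t)\ge3\eta^2-2\eta^2=\eta^2.$$
Sum (10) over $t\in G$, divide by $n$, and apply Cauchy–Schwarz with $\|W_t\|\le1$. This gives
$$m\eta^5\delta/3\le2\sqrt{\gamma m^2+12dm},\qquad\text{hence}\qquad m\le864d/(\eta^{10}\delta^2).$$

**Step 3: good rows vote correctly on most pairs.** Call a vote *correct* if it is within $\eta\delta$ of $\omega_{ij}$. Call a pair *spoiled* if more than $26\eta n$ good rows vote incorrectly on it.

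Suppose $w_t\ge\eta/2$, and row $t$ puts weight less than $\eta/4$ on inaccurate candidates at each of $i$ and $j$. Then both medians lie between values of accurate candidates, so the vote is correct by Lemma 2(a). If neither node is exceptional, Step 1 and Markov's inequality show that this covers all but $(2+12+12)\eta n$ good rows. So every spoiled pair contains an exceptional node.

A nonzero median needs at least half of the weight on nonzero values, so $\hat\beta_{ti}$ has at most $2d$ nonzero entries. Each row therefore votes incorrectly on at most $3d$ pairs containing a given node. That node lies in at most $3d/(26\eta)$ spoiled pairs. By Step 2, at most $B$ pairs are spoiled in total.

**Step 4: splitting keeps the good rows together.** Starting from the initial cell, follow at each split the side of the threshold on which the true value $\omega_{ij}$ lies. Both parts of a split have at least $\zeta n$ rows, so this path has at most $1/\zeta$ splits.

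At each split, the chosen pair is spoiled with conditional probability at most $\eta$. The threshold falls within $\eta\delta$ of $\omega_{ij}$ with probability at most $4\eta$. If neither happens, at most $26\eta n$ good rows leave the followed cell. The expected total loss is thus at most $31\eta n/\zeta=\zeta^2n$. With probability at least $1-\zeta$, the final cell contains at least $(\alpha-\zeta)n$ good rows.

This cell is large and has fewer than $B/\eta$ contested pairs. Consider a pair that is neither spoiled nor contested. It receives at least $(\alpha-\zeta-26\eta)n>2\zeta n$ correct votes in the cell, so one of them lies in $[\mathrm{lo}_{ij},\mathrm{hi}_{ij}]$. Hence $|\mathrm{lo}_{ij}-\omega_{ij}|\le\delta/2+\eta\delta\le\delta$.

The matrix of this cell therefore has loss at most $B+B/\eta\le(2/\alpha)^Cd^2/\delta^2$. Since $\varepsilon>\varepsilon_0$, this is the claimed bound. The cells are disjoint, so at most $1/(\alpha-\zeta)\le1.1/\alpha$ of them are large. The total failure probability is at most $\zeta+1/(np)\le0.1$. ∎
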